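\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ct}{\mathsf{t}}
\newcommand{\cw}{\mathsf{w}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tent}{\mathsf{t}_{\mathrm{ent}}}
\newcommand{\went}{\mathsf{w}_{\mathrm{ent}}}
\newcommand{\Jid}{J_{\mathrm{ideal}}}
\newcommand{\Km}{K_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Decomposition of non-reversible Markov chains and the speed of non-reversible jump algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
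\maketitle

\begin{abstract}
Decomposition theorems bound the relaxation time of a Markov chain through its moves within blocks and a projected chain on the blocks. The classical ones assume reversibility. We prove one that assumes no reversibility and does not symmetrise the projected chain. For any stationary chain and any non-trivial partition, the $L^2$ relaxation time is at most a universal constant times the product of the relaxation time of the projection and a within-block correlation time. The theorem has an entropy analogue, and it becomes two-sided under a local Poincar\'e inequality. We use it to pass from ideal non-reversible jump algorithms to implementable ones, on any countable model space. Suppose that the lazy ideal sampler relaxes in $t_0$ steps, that parameter updates contract variances by a factor $1-\gamma$, and that the noise in the acceptance ratio has Hellinger size at most $\sigma\le1/4$. With extra direction flips at rate $\sigma$ and half of its steps spent on parameter updates, the implementable sampler relaxes in $O(t_0+\sigma t_0^2+(1+\sigma^2t_0^2)/\gamma)$ steps. This order is sharp in the worst case. For nested models whose posterior probabilities are log-concave with width $\ell$, the bound holds with $\ell$ in place of $t_0$ for a suitable flip rate. Every reversible sampler that moves between adjacent models needs order $\ell^2$ steps.
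\end{abstract}

\section{Introduction}\label{sec_intro}

Bayesian model selection leads to a posterior distribution $\pi(k,x)$ for a model indicator $k$ and a parameter $x$ whose dimension depends on $k$. The reversible jump (RJ) algorithm of Green (1995) samples it by mixing parameter updates with model switches. For nested models, Gagnon and Doucet (2021) attach a direction $\nu\in\{-1,1\}$ to the indicator, following Chen et al.\ (1999) and Diaconis et al.\ (2000). Their non-reversible jump (NRJ) algorithm always proposes model $k+\nu$, and it reverses $\nu$ after a rejection. The hope is to cross $\ell$ plausible models in order $\ell$ steps instead of $\ell^2$.

The theory behind this hope concerns an \emph{ideal} sampler, which knows the ratios $\pi(k')/\pi(k)$. An implementable sampler sees these ratios through a noise. The noise depends on the current parameter, so it is correlated over time and $(k,\nu)$ is not a Markov chain. Gagnon and Doucet show that such a sampler is no worse than its reversible counterpart in asymptotic variance, using Andrieu and Livingstone (2021); Gagnon and Maire (2024b) extend the comparison to other counterparts, up to a factor of about two. Gagnon and Doucet also prove weak convergence to the ideal sampler as the noise vanishes. These results do not say whether the speed-up survives a given noise and a given quality of parameter updates. The question matters: in a model of tempering with instantaneous parameter mixing, Roberts and Rosenthal (2025) find a gain of only 42\% at optimal tuning.

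For reversible chains, questions of this kind are answered by decomposition (Madras and Randall, 2002; Jerrum et al., 2004). The state-space is cut into blocks, and the relaxation time is bounded through the moves within blocks and a \emph{projected chain} on the blocks. Qin (2024, 2025) extends the method to non-reversible kernels $P$ by projecting $P^*P$. If $P$ changes $k$ by at most one, the gap of that projection is at most $1/\Var_\pi(K)$, so the bound is diffusive however fast $P$ is. Hypocoercive methods can detect acceleration. Eberle and L\"orler (2026) use self-adjoint collapses of the generator. Dubail (2026) treats lifts of a reversible chain, and presents this as a step towards a general coarse-graining method for non-reversible chains. Both approaches require an estimate of the interaction between the two levels.

The purpose of this paper is to give a decomposition theorem whose input is the relaxation time of the non-reversible projection $\bar P$ itself. With a quantity $\ct$ that is within a factor $4$ of the relaxation time, we prove for every stationary chain that
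\begin{equation}\label{eq_intro}
 \cw\le\ct(P),\qquad 1+\ct(P)\le(1+\cw)\,(1+\ct(\bar P)).
\end{equation}
Here $\cw$ is the correlation time of observables that have mean zero in every block. No interaction estimate is needed. The constant $\cw$ can be bounded through the relaxation time of the within-block moves, and these may be non-reversible too. A refinement of \eqref{eq_intro} takes into account how much the position within a block says about the next block. It gives the sharp worst-case cost of noise in NRJ.

The samplers and the notation are introduced in Section~\ref{sec_setting}. Section~\ref{sec_decomp} contains the decomposition theorem, its two-sided form and its entropy form. In Section~\ref{sec_speed} we apply it to NRJ, first on general model spaces and then for nested models. Section~\ref{sec_discussion} discusses tuning and limitations. The proofs are in Section~\ref{sec_supp}.

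\section{Jump algorithms and projected chains}\label{sec_setting}

Throughout, $a\lesssim b$ means that $a\le cb$ for a universal constant $c$. All spaces are standard Borel.

\subsection{Implementable and ideal samplers}\label{sec_samplers}

Let $z=(k,\nu)$ range over a countable set of models and directions, with at least two models. The extended target is $\mu(z,dx)=\bar\mu(z)\,\pi(dx\mid k)$, where $\bar\mu$ is positive and has $k$-marginal $\pi(k)$. A \emph{flip} $z\mapsto z^\flat$ is an involution that preserves $k$ and $\bar\mu$. We write $\Phi f(z,x):=f(z^\flat,x)$. For $\tau\in(0,1)$ and $\theta\in[0,1/2]$, one iteration from $(z,x)$ runs as follows.
\begin{enumerate}
\item With probability $\tau$, keep $z$ and update $x$ with a kernel $R_k$ that preserves $\pi(\cdot\mid k)$.
\item Otherwise, draw $z'=(k',\nu')$ from $q(z,\cdot)$ and propose a parameter $y$ for model $k'$. Move to $(z',y)$ with probability
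\[
 (1-\theta)\,\{1\wedge\varrho(z,z')\,\varepsilon\},
\]
and to $(z^\flat,x)$ on rejection.
\end{enumerate}
Here $\varrho$ is the acceptance ratio of the ideal sampler. The noise $\varepsilon\ge0$ depends on $x$ and on the random variables used to build $y$. We allow $q(z,\cdot)$ to have mass less than one, the missing mass counting as a rejection. The kernel is
\[
 P=\tau R+(1-\tau)J_\theta,\qquad J_\theta=(1-\theta)J_0+\theta\Phi ,
\]
so $\theta$ is a rate of extra flips. The ideal kernel $\Jid$ acts on $z$ alone, through Step 2 with $\varepsilon=1$ and $\theta=0$. We always suppose that both samplers are valid: $J_0$ preserves $\mu$ and $\Jid$ preserves $\bar\mu$.

In the \emph{nested case}, $k\in\{1,\dots,\Km\}$, the direction is uniform on $\{-1,1\}$, and $z^\flat=(k,-\nu)$. The proposal is $z'=(k+\nu,\nu)$ whenever that model exists, and $\varrho=\pi(k+\nu)/\pi(k)$. With $\theta=0$ this covers the three algorithms of Gagnon and Doucet (2021), including those with annealed proposals (Karagiannis and Andrieu, 2013) and averaged ratios (Andrieu et al., 2018). A general $q$ allows lifted samplers on partially ordered model spaces, such as those of Gagnon and Maire (2024a).

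Two assumptions will be invoked where needed.

\begin{Assumption}[Noise]\label{ass_noise}
There is $\sigma\in[0,1/4]$ such that, for every pair with $q(z,z')\varrho(z,z')>0$ and for $x\sim\pi(\cdot\mid k)$, we have $\E\varepsilon\le1$ and $\E(\sqrt\varepsilon-1)^2\le\sigma^2$.
\end{Assumption}

\begin{Assumption}[Parameter updates]\label{ass_gap}
There is $\gamma\in(0,1]$ such that $\Var(R_kf)\le(1-\gamma)\Var(f)$ under $\pi(\cdot\mid k)$, for all $k$ and all square-integrable $f$.
\end{Assumption}

The condition $\E\varepsilon\le1$ is automatic when $\varepsilon$ is the ratio of the probability densities of the backward and forward constructions, as it is in RJ. Assumption~\ref{ass_gap} holds if each $R_k$ is reversible and positive semi-definite with spectral gap at least $\gamma$.

\subsection{Projections and correlation times}\label{sec_proj}

From here to the end of Section~\ref{sec_decomp}, $P$ is any Markov kernel with invariant probability $\mu$, and $(X_i)$ is the stationary chain. A measurable map $\zeta$ defines the coarse variable $Z_i:=\zeta(X_i)$, with law $\bar\mu$. The level sets of $\zeta$ are the blocks. For NRJ we take $Z=(k,\nu)$, so that the direction stays in the coarse variable.

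Let $\Pi$ be the conditional expectation given $\zeta$ in $L^2(\mu)$, and let $\Pi^\perp:=I-\Pi$. The projected kernel $\bar P(z,\cdot)$ is the law of $Z_1$ given $Z_0=z$; as an operator it is $\Pi P\Pi$. We denote by $(\bar Z_i)$ the stationary Markov chain with this kernel. The processes $(Z_i)$ and $(\bar Z_i)$ have the same laws for consecutive pairs, but in general not for longer stretches.

Write $\|\cdot\|_0$ for the operator norm on the space $L^2_0(\mu)$ of centred functions. The relaxation time and the \emph{correlation time} of $P$ are
\begin{equation}\label{eq_def_t}
 \trel(P):=\inf\{n\ge1:\|P^n\|_0\le1/2\},\qquad
 \ct(P):=\sup\frac{\Var\big(\sum_{i=0}^nf_i(X_i)\big)}{\sum_{i=0}^n\|f_i\|^2}.
\end{equation}
The supremum is over $n\ge0$ and $f_0,\dots,f_n\in L^2_0(\mu)$, not all zero. An empty supremum is $0$. The asymptotic variance $\var(f,P)$ of ergodic averages is at most $\ct(P)\Var_\mu(f)$. Because the observables in \eqref{eq_def_t} may change with time, $\ct$ controls relaxation as well.

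\begin{Lemma}\label{lem_time}
Suppose that $L^2_0(\mu)\ne\{0\}$. Then $\trel(P)/4\le\ct(P)\le4\trel(P)$. For $p\in(0,1]$ we also have $\ct((1-p)I+pP)\le4\trel(P)/p$.
\end{Lemma}

Eberle and L\"orler (2026) characterise the relaxation time in a related way, through singular values. The \emph{within-block correlation time} $\cw$ is the supremum in \eqref{eq_def_t} restricted to functions with $\Pi f_i=0$. Finally, put
\[
 D_P(f):=\|f\|^2-\|Pf\|^2=\E\Var(f(X_1)\mid X_0),
\]
and define the \emph{memory coefficient} $\rho\ge0$ as the least constant such that
\[
 \|\Pi^\perp Pg\|^2\le\rho^2D_{\bar P}(g)\qquad\text{for all }g\in L^2(\bar\mu).
\]
The identity $D_{\bar P}(g)=D_P(g)+\|\Pi^\perp Pg\|^2$ shows that $\rho\le1$. We have $\rho=0$ exactly when $X_0$ tells no more about $Z_1$ than $Z_0$ does.

\section{Decomposition without reversibility}\label{sec_decomp}

The main theorem is stated in Section~\ref{sec_main}, together with bounds on $\cw$. Section~\ref{sec_two} gives a converse, and Section~\ref{sec_entropy} treats entropy. For $f_0,\dots,f_n\in L^2(\bar\mu)$, we write
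\[
 V:=\Var\Big(\sum_{i=0}^nf_i(Z_i)\Big),\qquad\bar V:=\Var\Big(\sum_{i=0}^nf_i(\bar Z_i)\Big).
\]

\subsection{Relaxation times}\label{sec_main}

\begin{Theorem}[Decomposition]\label{thm_main}
We always have $\cw\le\ct(P)$. Suppose that $\cw<\infty$, and let $C_0:=\min\{1+\cw,(1+\rho\sqrt{\cw})^2\}$. Then $V\le C_0\bar V$ for all $n$ and all $f_0,\dots,f_n\in L^2(\bar\mu)$, and
\[
 \ct(P)\le\cw+C_0\,\ct(\bar P).
\]
In particular, \eqref{eq_intro} holds.
\end{Theorem}

Call the partition non-trivial if $\zeta$ is not almost surely constant and $\Pi\ne I$. Then $\cw$ and $\ct(\bar P)$ are at least one, and the theorem gives $\trel(P)\lesssim\cw\,\trel(\bar P)$. The proof builds the martingale approximation of Gordin (1969) for the projected chain and evaluates it along the true chain. The error has mean zero in every block, and its size is controlled by $\bar V$.

The constant $\cw$ is defined through the full chain. The next result bounds it by local information.

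\begin{Proposition}[Within-block correlation time]\label{prop_w}\leavevmode
\begin{enumerate}
\item[(a)] Suppose that, for some $A\ge1$, the local Poincar\'e inequality
\begin{equation}\label{eq_local}
 \|\Pi^\perp f\|^2\le A\,D_{P^*}(f),\qquad f\in L^2(\mu),
\end{equation}
holds. Then $\cw\le4A$.
\item[(b)] Let $P=\tau R+(1-\tau)J$ with $\tau\in(0,1]$, where $R$ and $J$ preserve $\mu$ and $R$ never changes the block. Then $\rho^2\le1-\tau$. If $\|R^m\Pi^\perp\|\le1/2$ for an integer $m\ge1$, then
\[
 \cw\le8m+16\,\frac{1-\tau}{\tau}\,m^2 .
\]
If $\|R\Pi^\perp\|^2\le1-\gamma$ with $\gamma\in(0,1]$, then \eqref{eq_local} holds with $A=1/(\tau\gamma)$.
\end{enumerate}
\end{Proposition}

The bound in terms of $m$ does not need $R$ to contract in a single step. It therefore applies to parameter updates that carry a velocity, and accelerations obtained separately at the two levels can be combined.

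\begin{Corollary}[Product rule]\label{cor_product}
In the setting of Proposition~\ref{prop_w}(b), suppose that $\|R^m\Pi^\perp\|\le1/2$ and take $\tau=m/(m+1)$. If $\bar J$ is the projection of $J$, then $\trel(P)\lesssim m\,\trel(\bar J)$.
\end{Corollary}

\subsection{A two-sided comparison}\label{sec_two}

A non-reversible chain can be much faster than its projection, which is the point of lifting. Under \eqref{eq_local}, the possible gain and the possible loss obey the same bound.

\begin{Theorem}[Two-sided decomposition]\label{thm_two}
Assume \eqref{eq_local}. Let $\kappa\ge\rho\sqrt A$ and
\[
 C(\kappa):=\big(\kappa+\sqrt{1+\kappa^2}\big)^2\le2+4\kappa^2 .
\]
Then, for all $n$ and all $f_0,\dots,f_n\in L^2(\bar\mu)$,
\[
 \frac{\bar V}{C(\kappa)}\le V\le C(\kappa)\,\bar V,
 \qquad\text{and}\qquad
 \frac{\ct(\bar P)}{C(\kappa)}\le\ct(P)\le4A+C(\kappa)\,\ct(\bar P).
\]
For every $\kappa$, the constant is the best possible in each of the two inequalities for $V$.
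\end{Theorem}

As $\kappa\to0$, the projected chain thus predicts all these variances with vanishing relative error, uniformly in the run length. When $(\bar Z_i)$ is an independent sequence, the inequalities for $V$ are of the type proved by Peligrad (2012). They also resemble the Harnack equivalence of contractions (Foia\c{s}, 1974). The proof pairs solutions of a Poisson equation and of an adjoint one, a device from non-reversible potential theory (Gaudilli\`ere and Landim, 2014).

One consequence is that the Poincar\'e bound of Jerrum et al.\ (2004) holds without reversibility, up to constants, once inverse gaps are replaced by $\ct$.

\begin{Corollary}\label{cor_jstv}
Let the state-space be countable, with $P(x,x)\ge1/2$ for all $x$. Suppose that, for some $\gamma\in(0,1]$, each block $b$ with conditional law $\mu_b$ satisfies
\[
 \gamma\Var_{\mu_b}(f)\le\frac12\sum_{x,y\in b}\mu_b(x)P(x,y)(f(x)-f(y))^2\qquad\text{for all }f\in L^2(\mu_b).
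\]
If every state leaves its block in one step with probability at most $\eta$, then
\[
 \ct(P)\le4/\gamma+(2+8\eta/\gamma)\,\ct(\bar P).
\]
\end{Corollary}

\subsection{Entropy and exponential moments}\label{sec_entropy}

The reversible theory also has a log-Sobolev version (Jerrum et al., 2004), which is useful for starting distributions far from $\mu$. To obtain a counterpart, we work with entropy subadditivity along paths. This is dual to a generalised H\"older inequality (Carlen and Cordero-Erausquin, 2009).

Let $\PP$ be the law of $(X_0,\dots,X_n)$, and let $\QQ$ be another path law with relative entropy $0<H(\QQ\mid\PP)<\infty$. Denote by $H_i$ the entropy of the $\QQ$-law of $X_i$ relative to $\mu$, and by $\bar H_i$ that of $Z_i$ relative to $\bar\mu$. With suprema over $n$ and $\QQ$, set
\[
 \tent(P):=\sup\frac{\sum_{i=0}^nH_i}{H(\QQ\mid\PP)},\qquad
 \went:=\sup\frac{\sum_{i=0}^n(H_i-\bar H_i)}{H(\QQ\mid\PP)}.
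\]
If $\QQ$ is the law of the chain started from $\mu_0$, then $H(\QQ\mid\PP)=H_0$ and $H_i$ is non-increasing. Hence
\[
 H(\mu_0P^n\mid\mu)\le\frac{\tent(P)}{n+1}\,H(\mu_0\mid\mu),
\]
so relative entropy is at least halved every $\lceil2\tent(P)\rceil$ steps.

\begin{Theorem}[Entropy decomposition]\label{thm_ent}
We always have $\went\le\tent(P)$. If $\went<\infty$, then
\[
 1+\tent(P)\le(1+\went)(1+\tent(\bar P)),
\]
and for all bounded measurable $f_0,\dots,f_n$,
\[
 \log\E\exp\Big(\sum_if_i(Z_i)\Big)\le\frac1{1+\went}\log\E\exp\Big((1+\went)\sum_if_i(\bar Z_i)\Big).
\]
\end{Theorem}

Every Chernoff bound for such sums therefore passes from the projected chain to the true coarse process, with its exponent divided by $1+\went$. A related line of work bounds the relative entropy between the time marginals of the two processes; see Hilder et al.\ (2026). The constants in Theorem~\ref{thm_ent} can be estimated as follows.

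\begin{Proposition}\label{prop_ent}\leavevmode
\begin{enumerate}
\item[(a)] If $\int f^2\log(f^2/\Pi(f^2))\,d\mu\le A\,D_{P^*}(f)$ for all $f\in L^2(\mu)$, then $\went\le1+2A$.
\item[(b)] Let $P$ be a step of $J$ followed by a step of $R$, where both preserve $\mu$ and $R$ never changes the block. Let $1<p_1<p_2<\infty$. If $R$ is a contraction from $L^{p_1}$ to $L^{p_2}$ on almost every block, under the conditional law, then $\went\le(1/p_1-1/p_2)^{-1}$.
\item[(c)] If there are finitely many blocks, all of positive mass, then $\tent(\bar P)\lesssim\trel(\bar P)\log(e/\min_z\bar\mu(z))$.
\end{enumerate}
\end{Proposition}

\section{About the speed of NRJ}\label{sec_speed}

We return to the samplers of Section~\ref{sec_samplers}. Section~\ref{sec_transfer} transfers a relaxation bound from an ideal sampler to its implementation. Section~\ref{sec_nested} treats nested models with an arbitrary marginal $\pi(k)$, and Section~\ref{sec_logconcave} the log-concave case.

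\subsection{From ideal samplers to implementable ones}\label{sec_transfer}

The following result needs no ordering of the models. The dimensions of the parameters enter only through the noise and the parameter updates.

\begin{Theorem}[Cost of noise]\label{thm_transfer}
Let $t_0:=\trel((I+\Jid)/2)<\infty$. Under Assumption~\ref{ass_noise}, with $\theta=\sigma$ and $\tau\in[1/2,1)$,
\[
 \trel(P)\lesssim\frac{t_0+\sigma t_0^2}{1-\tau}+(1+\sigma^2t_0^2)\,\cw .
\]
In particular, if Assumption~\ref{ass_gap} also holds and $\tau=1/2$, then
\begin{equation}\label{eq_transfer}
 \trel(P)\lesssim t_0+\sigma t_0^2+\frac{1+\sigma^2t_0^2}{\gamma}.
\end{equation}
If instead $\trel(R_k)\le m$ for all $k$ and $\tau=m/(m+1)$, then $\trel(P)\lesssim m\,(t_0+\sigma t_0^2)$.
\end{Theorem}

In \eqref{eq_transfer}, the term $\sigma t_0^2$ is the cost of additional reversals, and $\sigma^2t_0^2/\gamma$ is the cost of their dependence on a slowly moving parameter. When $\sigma\le1/t_0$ the bound is of order $t_0+1/\gamma$, so the two time scales add. An acceleration proved for an ideal sampler is then kept, even if the parameters mix no faster than the model indicator.

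\subsection{Nested models with an arbitrary marginal}\label{sec_nested}

In the nested case the projected chain can be solved. Let $a(k,\nu,x)$ be the probability that a switch attempted from $(k,\nu,x)$ is accepted, and let $\bar a(k,\nu)$ be its mean under $\pi(\cdot\mid k)$. Stationarity balances the flows between $\{1,\dots,k\}$ and its complement. For $1\le k<\Km$ we may thus define
\[
 c_k:=\pi(k)\,\bar a(k,1)=\pi(k+1)\,\bar a(k+1,-1),\qquad
 r_k:=\frac2{c_k}-\frac1{\pi(k)}-\frac1{\pi(k+1)}\ge0 .
\]
For a centred function $f$ of $k$, let $F_k:=\sum_{j\le k}\pi(j)f(j)$. With $0/0:=0$, put
\[
 B:=\sup_f\frac{\sum_kr_kF_k^2}{\|f\|^2},\qquad
 \beta:=\max_{k,\nu}\frac{\Var(a\mid k,\nu)}{\bar a(k,\nu)(1-\bar a(k,\nu))}\le1 .
\]

\begin{Theorem}[Nested models]\label{thm_nested}
In the nested case, suppose that Assumption~\ref{ass_gap} holds and that all $c_k>0$. Let $C:=C(\kappa)$ with $\kappa^2=(1-\tau)\beta/(\tau\gamma)$.
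\begin{enumerate}
\item[(a)] For every centred function $f$ of $k$,
\[
 \frac{\bar v(f)}{C}\le\var(f,P)\le C\,\bar v(f),\qquad
 \bar v(f):=\frac{2\sum_kr_kF_k^2+\tau\|f\|^2}{1-\tau}.
\]
\item[(b)] If $\tau=1/2$ and $\theta>0$, then
\[
 \frac{4B+1}{C}\le\ct(P)\le\frac8\gamma+C\Big(44B+\frac{22}\theta\Big).
\]
\end{enumerate}
\end{Theorem}

Part (a) allows $\theta=0$, multimodal marginals and noise of any size. When $\tau\gamma$ is bounded below, the marginal and the mean acceptance probabilities determine the asymptotic variance of each estimated model probability up to a constant factor. The formula for $\bar v$ is a discrete relative of the one obtained by Bierkens and Duncan (2017) for the zig-zag process.

\subsection{Log-concave marginals and a matching lower bound}\label{sec_logconcave}

Suppose that $\pi(k+1)/\pi(k)$ is non-increasing. This is the case studied for ideal samplers by Gagnon and Doucet (2021), following Hildebrand (2002). We measure the width of the marginal by $\ell:=1/\max_k\pi(k)$, and we set
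\[
 \Lambda:=\ell+\sigma\ell^2+\frac{1+\sigma^2\ell^2}{\gamma}.
\]

\begin{Corollary}\label{cor_logconcave}
Consider the nested case with a log-concave marginal and $\tau=1/2$, under Assumptions~\ref{ass_noise} and \ref{ass_gap}.
\begin{enumerate}
\item[(a)] For $\theta=\max\{\sigma,1/(2\ell)\}$, we have $\trel(P)\lesssim\Lambda$.
\item[(b)] Suppose also that the $R_k$ are reversible and that $J_0^*=\Phi J_0\Phi$. Then for $\theta=0$ we have $\var(f,P)\lesssim\Lambda\Var_\pi(f)$ for every square-integrable function $f$ of $(k,x)$.
\end{enumerate}
In contrast, every $\pi$-reversible kernel $P'$ that changes $k$ by at most one satisfies
\[
 \var(K,P')\ge\frac{\ell^2-4}{3}\Var_\pi(K).
\]
\end{Corollary}

The identity $J_0^*=\Phi J_0\Phi$ holds whenever the accepted switches are those of a valid RJ with symmetric model proposals. Part (b) thus applies to the original NRJ algorithms with reversible parameter updates. The lower bound covers every RJ with adjacent moves, including those with informed proposals. In worst-case asymptotic variance, NRJ beats them all by a diverging factor when $\sigma\to0$, $\sigma^2/\gamma\to0$ and $\gamma\ell^2\to\infty$. It attains the order $\ell$ when $\sigma\lesssim1/\ell$ and $\gamma\gtrsim1/\ell$.

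None of the terms in $\Lambda$ can be removed, even by tuning $\tau$ and $\theta$.

\begin{Proposition}[Sharpness]\label{prop_sharp}
For every integer $\ell\ge2$, every $\sigma\in(0,1/4]$ and every $\gamma\in(0,1]$, there is an instance of the nested case with $\pi(k)$ uniform on $\ell$ models that satisfies Assumptions~\ref{ass_noise} and \ref{ass_gap}, and for which $\trel(P)\gtrsim\Lambda$ for all $\tau\in(0,1)$ and $\theta\in[0,1/2]$. Consequently, \eqref{eq_transfer} is also sharp up to a universal constant in the worst case.
\end{Proposition}

\section{Discussion}\label{sec_discussion}

We have shown that a non-reversible chain can be analysed one level at a time without giving up the acceleration of either level. We close with some consequences for implementation and with what remains open.

\subsection{Tuning the samplers}

Under Assumption~\ref{ass_gap}, the choice $\tau=1/2$ already gives the best worst-case order, by Corollary~\ref{cor_logconcave} and Proposition~\ref{prop_sharp}. For parameter updates that rely on momentum, the bounds suggest switching less often, as in Corollary~\ref{cor_product}.

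Our bounds count iterations. Suppose that annealing or averaging brings $\sigma^2$ down to order $1/M$ at a cost of $M$ units per switch. The term $\sigma\ell^2$ then stands for $\sqrt M\,\ell^2$ units of work. The results therefore support noise reduction that is done in parallel or through better proposals. They do not show a gain in the order of the total serial work when the noise is reduced at this price.

\subsection{Open questions}

Theorem~\ref{thm_transfer} reduces the analysis of NRJ for non-nested models to that of an ideal sampler. It does not construct a fast ideal sampler on a given model space. The comparison with RJ is up to universal constants, so it does not locate the threshold that Gagnon and Doucet observed numerically for very concentrated marginals. Finally, we have worked in $L^2$ and in relative entropy. We do not know the correct form of a decomposition theorem whose hypotheses and conclusion all concern total variation.

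\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Andrieu, C., A. Doucet, S. Y{\i}ld{\i}r{\i}m and N. Chopin (2018). On the utility of Metropolis--Hastings with asymmetric acceptance ratio. arXiv:1803.09527.
\item Andrieu, C. and S. Livingstone (2021). Peskun--Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. \emph{Ann. Statist.} 49.
\item Bierkens, J. and A. Duncan (2017). Limit theorems for the zig-zag process. \emph{Adv. Appl. Probab.} 49.
\item Carlen, E. A. and D. Cordero-Erausquin (2009). Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.} 19.
\item Chen, F., L. Lov\'asz and I. Pak (1999). Lifting Markov chains to speed up mixing. \emph{Proc. 31st ACM STOC}.
\item Diaconis, P., S. Holmes and R. M. Neal (2000). Analysis of a nonreversible Markov chain sampler. \emph{Ann. Appl. Probab.} 10.
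\item Dubail, B. (2026). Flow Poincar\'e inequalities for non-reversible Markov chains and application to persistent Metropolis chains. arXiv:2612.14512.
\item Eberle, A. and F. L\"orler (2026). Relaxation times of non-reversible Markov processes. arXiv:2607.10801.
\item Foia\c{s}, C. (1974). On Harnack parts of contractions. \emph{Rev. Roumaine Math. Pures Appl.} 19.
\item Gagnon, P. and A. Doucet (2021). Nonreversible jump algorithms for Bayesian nested model selection. \emph{J. Comput. Graph. Statist.} 30. arXiv:1911.01340.
\item Gagnon, P. and F. Maire (2024a). An asymptotic Peskun ordering and its application to lifted samplers. \emph{Bernoulli} 30.
\item Gagnon, P. and F. Maire (2024b). Theoretical guarantees for lifted samplers. arXiv:2405.15952.
\item Gaudilli\`ere, A. and C. Landim (2014). A Dirichlet principle for non reversible Markov chains and some recurrence theorems. \emph{Probab. Theory Related Fields} 158.
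\item Gordin, M. I. (1969). The central limit theorem for stationary processes. \emph{Dokl. Akad. Nauk SSSR} 188.
\item Green, P. J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. \emph{Biometrika} 82.
\item Hildebrand, M. (2002). Analysis of the Diaconis--Holmes--Neal Markov chain sampler for log concave probabilities. Preprint.
\item Hilder, B., P. van Meurs and U. Sharma (2026). Non-equilibrium functional inequalities for finite Markov chains. arXiv:2602.17579.
\item Jerrum, M., J.-B. Son, P. Tetali and E. Vigoda (2004). Elementary bounds on Poincar\'e and log-Sobolev constants for decomposable Markov chains. \emph{Ann. Appl. Probab.} 14.
\item Karagiannis, G. and C. Andrieu (2013). Annealed importance sampling reversible jump MCMC algorithms. \emph{J. Comput. Graph. Statist.} 22.
\item Madras, N. and D. Randall (2002). Markov chain decomposition for convergence rate analysis. \emph{Ann. Appl. Probab.} 12.
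\item Miclo, L. (1999). An example of application of discrete Hardy's inequalities. \emph{Markov Process. Related Fields} 5.
\item Peligrad, M. (2012). Central limit theorem for triangular arrays of non-homogeneous Markov chains. \emph{Probab. Theory Related Fields} 154.
\item Qin, Q. (2024). Geometric ergodicity of trans-dimensional Markov chain Monte Carlo algorithms. arXiv:2308.00139.
\item Qin, Q. (2025). On spectral gap decomposition for Markov chains. arXiv:2504.01247.
\item Roberts, G. O. and J. S. Rosenthal (2025). Quantifying the speed-up from non-reversibility in MCMC tempering algorithms. arXiv:2501.16506.
\item Rothaus, O. S. (1985). Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 64.
\end{list}}

\section{Supplementary material}\label{sec_supp}

The $L^2$ results are proved in Section~\ref{sec_pf_L2}, the entropy results in Section~\ref{sec_pf_ent}, and the results on NRJ in Section~\ref{sec_pf_NRJ}.

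\subsection{Proofs of the $L^2$ results}\label{sec_pf_L2}

Let $f_0,\dots,f_n\in L^2_0(\mu)$, $S:=\sum_if_i(X_i)$ and $N^2:=\sum_i\|f_i\|^2$. Define $h_i$ and $g_i$ by
\[
 h_i=f_i+Ph_{i+1},\quad h_{n+1}=0,\qquad\qquad g_i=f_i+P^*g_{i-1},\quad g_{-1}=0 .
\]
Then $S=h_0(X_0)+\sum_{i=1}^n\{h_i(X_i)-Ph_i(X_{i-1})\}$ is a sum of martingale differences. This gives the first equality below, and expanding the square gives the second:
\begin{equation}\label{eq_h}
 \Var S=\|h_0\|^2+\sum_{i=1}^nD_P(h_i)=2\sum_{i=0}^n\ip{f_i}{h_i}-N^2 .
\end{equation}
The same argument for the time-reversed chain gives
\begin{equation}\label{eq_g}
 \Var S=\|g_n\|^2+\sum_{i=0}^{n-1}D_{P^*}(g_i)=2\sum_{i=0}^n\ip{f_i}{g_i}-N^2 .
\end{equation}
We also use an elementary bound. If a variable takes the values $y_0,y_1,\dots$ with probabilities $p_0,p_1,\dots$, its variance is
\begin{equation}\label{eq_pairs}
 \sum_{i<j}p_ip_j|y_i-y_j|^2\ \ge\ p_0\sum_jp_j|y_j-y_0|^2 .
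\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem_time}]
Take $f_i=P^{n-i}f$ with $f$ centred. For $i\le j$, the covariance of $f_i(X_i)$ and $f_j(X_j)$ is $\|f_i\|^2\ge\|P^nf\|^2$. Hence $(n+1)^2\|P^nf\|^2\le\ct(P)(n+1)\|f\|^2$. If $\ct(P)$ is finite, the choice $n=\lceil4\ct(P)\rceil-1$ gives $\trel(P)\le4\ct(P)$.

Conversely, \eqref{eq_h} and the Cauchy--Schwarz inequality give $\ct(P)\le2\sum_{j\ge0}\|P^j\|_0$. We apply this to $(1-p)I+pP$ and expand the powers:
\[
 \ct((1-p)I+pP)\le2\sum_{l\ge0}\|P^l\|_0\sum_{j\ge l}\binom jlp^l(1-p)^{j-l}
 =\frac2p\sum_{l\ge0}\|P^l\|_0\le\frac{4\trel(P)}p .
\]
The last step uses $\|P^l\|_0\le2^{-\lfloor l/\trel(P)\rfloor}$. The case $p=1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
The inequality $\cw\le\ct(P)$ holds by definition. Let $f_i\in L^2(\bar\mu)$, centred without loss of generality. Define
\begin{equation}\label{eq_e}
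 \bar h_i=f_i+\bar P\bar h_{i+1},\quad\bar h_{n+1}=0,\qquad
 e_i:=(P-\bar P)\bar h_{i+1}=\Pi^\perp P\bar h_{i+1},\qquad b^2:=\sum_i\|e_i\|^2 .
\end{equation}
By \eqref{eq_h} for $\bar P$, we have $\bar V=\|\bar h_0\|^2+\sum_{i\ge1}D_{\bar P}(\bar h_i)$. Therefore $b^2\le\rho^2\bar V$.

Write $f_i=f_i'+e_i$, where $f_i':=\bar h_i-P\bar h_{i+1}$. We apply \eqref{eq_h} for $P$ to the $f_i'$, for which the functions $h_i$ are exactly the $\bar h_i$. This gives
\[
 \Var\Big(\sum_if_i'(X_i)\Big)=\|\bar h_0\|^2+\sum_{i=1}^nD_P(\bar h_i)=\bar V-b^2 .
\]
Since $\Pi e_i=0$, the variance of $\sum_ie_i(X_i)$ is at most $\cw b^2$. It follows that
\[
 \sqrt V\le\sqrt{\bar V-b^2}+b\sqrt{\cw}.
\]
The right-hand side is at most $\sqrt{(1+\cw)\bar V}$ by Cauchy--Schwarz, and at most $(1+\rho\sqrt{\cw})\sqrt{\bar V}$ by the bound on $b$. Thus $V\le C_0\bar V$.

Now let $f_i\in L^2_0(\mu)$ be arbitrary. Put $N_1^2:=\sum_i\|\Pi f_i\|^2$ and $N_2^2:=\sum_i\|\Pi^\perp f_i\|^2$, so that $N^2=N_1^2+N_2^2$. Splitting each $f_i$ accordingly,
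\begin{equation}\label{eq_split}
 \sqrt{\Var S}\le\sqrt{C_0\,\ct(\bar P)}\,N_1+\sqrt{\cw}\,N_2\le\sqrt{C_0\,\ct(\bar P)+\cw}\;N .
\end{equation}
This is the bound on $\ct(P)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_w}]
Let $\Pi f_i=0$ for all $i$.

(a) By \eqref{eq_local}, \eqref{eq_g} and $A\ge1$, we have $\sum_i\|\Pi^\perp g_i\|^2\le A\Var S$. Using \eqref{eq_g} again,
\[
 \Var S\le2\sum_i\ip{f_i}{\Pi^\perp g_i}\le2N\sqrt{A\Var S},
\]
so $\Var S\le4AN^2$.

(b) Both $R$ and $R^*$ fix the functions of $\zeta$. Hence $R\Pi=\Pi R=\Pi$ and $\bar P=\tau I+(1-\tau)\bar J$. For $g\in L^2(\bar\mu)$, we obtain
\begin{equation}\label{eq_mix}
 \Pi^\perp Pg=(1-\tau)\Pi^\perp Jg,\qquad D_{\bar P}(g)\ge(1-\tau)D_{\bar J}(g),
\end{equation}
the inequality by convexity of the squared norm. Since $\|\Pi^\perp Jg\|^2\le D_{\bar J}(g)$, this gives $\rho^2\le1-\tau$. Convexity also gives
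\[
 D_{P^*}(f)\ge\tau D_{R^*}(f)\ge\tau\,(1-\|R\Pi^\perp\|^2)\,\|\Pi^\perp f\|^2,
\]
which proves the last assertion.

For the bound in terms of $m$, let $\delta:=(1-\tau)/\tau$. For any $h$,
\[
 D_P(h)\ge\tau\|Rh\|^2+(1-\tau)\|Jh\|^2-\|Ph\|^2=\tau(1-\tau)\|Rh-Jh\|^2 .
\]
Thus $\|(P-R)h\|^2\le\delta D_P(h)$. By \eqref{eq_h}, the functions $u_i:=\Pi^\perp(P-R)h_{i+1}$ satisfy $\sum_i\|u_i\|^2\le\delta\Var S$. The recursion for $h_i$ gives $\Pi^\perp h_i=f_i+u_i+R\,\Pi^\perp h_{i+1}$, so
\[
 \Pi^\perp h_i=\sum_{j=0}^{n-i}R^j(f_{i+j}+u_{i+j}).
\]
We have $\sum_{j\ge0}\|R^j\Pi^\perp\|\le2m$. The triangle inequality in $\ell^2$ therefore yields
\[
 \Big(\sum_i\|\Pi^\perp h_i\|^2\Big)^{1/2}\le2m\big(N+\sqrt{\delta\Var S}\big).
\]
By \eqref{eq_h},
\[
 \Var S\le4mN^2+4mN\sqrt{\delta\Var S}\le4mN^2+8\delta m^2N^2+\tfrac12\Var S .
\]
Hence $\cw\le8m+16\delta m^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_product}]
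Proposition~\ref{prop_w}(b) gives $\cw\le24m$ and $\rho^2\cw\le24$, so $C_0\le35$. Lemma~\ref{lem_time} gives $\ct(\bar P)\le4(m+1)\trel(\bar J)$. We conclude with Theorem~\ref{thm_main} and Lemma~\ref{lem_time}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_two}]
Take centred $f_i\in L^2(\bar\mu)$. Let $g_i$ be as in \eqref{eq_g}, and let $\bar h_i$ and $e_i$ be as in \eqref{eq_e}. Inserting the two recursions for $f_i$, we find
\[
 \sum_i\ip{f_i}{g_i}=\sum_i\ip{\bar h_i-\bar P\bar h_{i+1}}{g_i},\qquad
 \sum_i\ip{f_i}{\bar h_i}=\sum_i\ip{g_i-P^*g_{i-1}}{\bar h_i}=\sum_i\ip{g_i}{\bar h_i-P\bar h_{i+1}} .
\]
We subtract, using \eqref{eq_g} for $P$ and \eqref{eq_h} for $\bar P$:
\[
 V-\bar V=2\sum_{i=0}^{n-1}\ip{e_i}{\Pi^\perp g_i}.
\]
We know that $\sum_i\|e_i\|^2\le\rho^2\bar V$ and $\sum_{i<n}\|\Pi^\perp g_i\|^2\le AV$. Hence $|V-\bar V|\le2\kappa\sqrt{V\bar V}$. Solving this quadratic inequality gives $V\le C(\kappa)\bar V$ and $\bar V\le C(\kappa)V$. The lower bound on $\ct(P)$ follows at once. The upper bound follows as in \eqref{eq_split}, with $\cw\le4A$.

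For sharpness, we use the persistent walk of Diaconis et al.\ (2000). Let $L\ge3$ be odd, let $s\in(-1,1)$, and let $\mu$ be uniform on $(\mathbb Z/L\mathbb Z)\times\{-1,1\}$, with $\zeta(j,\nu)=j$. One step keeps $\nu$ with probability $(1+s)/2$, reverses it otherwise, and then adds it to $j$. Thus $P=(\Pi+s\Pi^\perp)J$, where $Jf(j,\nu)=f(j+\nu,\nu)$ is unitary, and $\bar P$ is the simple random walk. We have
\[
 D_{P^*}(f)=(1-s^2)\|\Pi^\perp f\|^2,\qquad\|\Pi^\perp Pg\|^2=s^2\|\Pi^\perp Jg\|^2=s^2D_{\bar P}(g).
\]
So we may take $\kappa^2=s^2/(1-s^2)$, which ranges over $[0,\infty)$, and then $C(\kappa)=(1+|s|)/(1-|s|)$.

Consider a non-constant character $e^{\mathrm i\omega j}$, and let $c=\cos\omega$. The function $h=(u+v\nu)e^{\mathrm i\omega j}$ solves $(I-P)h=e^{\mathrm i\omega j}$ when
\[
 (1-c)u-\mathrm iv\sin\omega=1,\qquad(1-sc)v=\mathrm isu\sin\omega .
\]
This gives $u=(1-sc)/\{(1-c)(1+s)\}$. The asymptotic variance of the character is therefore
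\[
 2u-1=\frac{1-s}{1+s}\cdot\frac{1+c}{1-c}.
\]
Different characters generate orthogonal invariant subspaces. Hence $\var(f,P)=\frac{1-s}{1+s}\var(f,\bar P)$ for every function $f$ of $j$. As $n\to\infty$, the two signs of $s$ attain the two bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_jstv}]
The kernels $P^*$ and $\bar P$ have holding probabilities at least $1/2$. By \eqref{eq_pairs},
\[
 D_{P^*}(f)\ge\tfrac12\E(f(X_1)-f(X_0))^2\ge\gamma\|\Pi^\perp f\|^2 .
\]
For $g\in L^2(\bar\mu)$, Cauchy--Schwarz and \eqref{eq_pairs} give
\[
 \|\Pi^\perp Pg\|^2\le\|Pg-g\|^2\le\eta\,\E(g(Z_1)-g(Z_0))^2\le2\eta D_{\bar P}(g).
\]
We apply Theorem~\ref{thm_two} with $A=1/\gamma$ and $\kappa^2=2\eta/\gamma$.
\end{proof}

\subsection{Proofs of the entropy results}\label{sec_pf_ent}

Fix $\QQ$ with $\mathcal H:=H(\QQ\mid\PP)<\infty$. Let $H_{i,i+1}$ and $\bar H_{i,i+1}$ be the entropies of the $\QQ$-laws of $(X_i,X_{i+1})$ and $(Z_i,Z_{i+1})$ relative to their $\PP$-laws. By data processing, all the marginal entropies are at most $\mathcal H$, and hence finite. The chain rule and convexity give
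\begin{equation}\label{eq_chain}
 \mathcal H\ge H_0+\sum_{i=0}^{n-1}(H_{i,i+1}-H_i),
\end{equation}
with equality if $\QQ$ is Markov.

\begin{proof}[Proof of Theorem~\ref{thm_ent}]
The first claim holds because $\bar H_i\ge0$. Let $\bar\PP$ be the law of $(\bar Z_0,\dots,\bar Z_n)$. Let $\bar\QQ$ be the law of the inhomogeneous Markov chain whose one-time marginals and consecutive pairs are distributed as those of $(Z_i)$ under $\QQ$. We apply the equality case of \eqref{eq_chain} to $\bar\QQ$, and then use $\bar H_0\le H_0$ and $\bar H_{i,i+1}\le H_{i,i+1}$:
\begin{equation}\label{eq_path}
 H(\bar\QQ\mid\bar\PP)=\bar H_0+\sum_{i<n}(\bar H_{i,i+1}-\bar H_i)
 \le\mathcal H+\sum_{i<n}(H_i-\bar H_i)\le(1+\went)\,\mathcal H .
\end{equation}
Consequently,
\[
 \sum_iH_i=\sum_i(H_i-\bar H_i)+\sum_i\bar H_i\le\{\went+(1+\went)\,\tent(\bar P)\}\,\mathcal H,
\]
which is the bound on $\tent(P)$.

For the exponential moment, let $S=\sum_if_i(Z_i)$ and choose $d\QQ\propto e^S\,d\PP$. The laws $\QQ$ and $\bar\QQ$ give $S$ the same mean. By \eqref{eq_path},
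\[
 \log\E_{\PP}e^S=\E_{\QQ}S-\mathcal H\le\frac{\E_{\bar\QQ}[(1+\went)S]-H(\bar\QQ\mid\bar\PP)}{1+\went}.
\]
The Gibbs variational inequality bounds the numerator by $\log\E_{\bar\PP}e^{(1+\went)S}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_ent}]
(a) Let $\varphi_i$ be the density, with respect to $\mu$, of the $\QQ$-law of $X_i$. Jensen's inequality and $-\log y\ge1-y$ give
\begin{align*}
 2H_{i,i+1}-H_i-H_{i+1}&\ge-2\log\E_{\PP}\sqrt{\varphi_i(X_0)\varphi_{i+1}(X_1)}\\
 &\ge\E_{\PP}\Big(\sqrt{\varphi_i(X_0)}-\sqrt{\varphi_{i+1}(X_1)}\Big)^2\ge D_{P^*}(\sqrt{\varphi_i}).
\end{align*}
The last step holds because $D_{P^*}(f)$ is the least mean squared error in predicting $f(X_0)$ from $X_1$. By \eqref{eq_chain}, the left-hand sides sum over $i<n$ to at most $2\mathcal H$. The hypothesis gives $H_i-\bar H_i\le A\,D_{P^*}(\sqrt{\varphi_i})$. Summing over $i<n$ and adding $H_n-\bar H_n\le\mathcal H$ proves (a).

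(b) Insert into the stationary path the intermediate states $Y_i$, so that $X_{i-1}\to Y_i$ is a step of $J$ and $Y_i\to X_i$ is a step of $R$. Extend $\QQ$ by keeping the density $d\QQ/d\PP$, which leaves $\mathcal H$ unchanged. Let $G_i$ be the relative entropy of the law of $Y_i$. Write the relative entropies of the pairs $(X_{i-1},Y_i)$ and $(Y_i,X_i)$ as $H_{i-1}+u_i$ and $G_i+v_i$. Data processing and \eqref{eq_chain} for the extended path give
\[
 u_i,v_i\ge0,\qquad G_i\le H_{i-1}+u_i,\qquad H_0+\sum_{i=1}^n(u_i+v_i)\le\mathcal H .
\]
Let $\chi$ be the density of $Z_i=\zeta(Y_i)$ under $\QQ$, and let $\psi$ and $\varphi$ be the conditional densities of $Y_i$ and $X_i$ given $Z_i$. All are taken with respect to the stationary laws. H\"older's inequality and the contraction property, applied on each block, show that
\[
 \E_{\PP}\big[\chi(Z_i)\,\psi(Y_i)^{1-1/p_2}\,\varphi(X_i)^{1/p_1}\big]\le1 .
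\]
The Gibbs inequality then gives
\[
 G_i+v_i\ge\bar H_i+(1-1/p_2)(G_i-\bar H_i)+(H_i-\bar H_i)/p_1 .
\]
Rearranging and using the bound on $G_i$,
\[
 (1/p_1-1/p_2)(H_i-\bar H_i)\le v_i+(G_i-H_i)/p_2\le v_i+(u_i+H_{i-1}-H_i)/p_2 .
\]
We sum over $1\le i\le n$ and add the term $i=0$, which is at most $(1/p_1-1/p_2)H_0$. The total is at most $\sum_i(u_i+v_i)+H_0/p_1\le\mathcal H$.

(c) Let $m=\trel(\bar P)$ and $\bar\mu_{\min}=\min_z\bar\mu(z)$. Splitting the time indices into residue classes modulo $m$ and using data processing, we get $\tent(\bar P)\le m\,\tent(\bar P^m)$. Write $\operatorname{Ent}(f^2)=\int f^2\log(f^2/\|f\|^2)\,d\bar\mu$, and let $\tilde f$ be $f$ minus its mean. The lemma of Rothaus (1985) states that $\operatorname{Ent}(f^2)\le\operatorname{Ent}(\tilde f^2)+2\|\tilde f\|^2$. Since $\tilde f^2\le\|\tilde f\|^2/\bar\mu_{\min}$,
\[
 \operatorname{Ent}(f^2)\le\big(2+\log(1/\bar\mu_{\min})\big)\|\tilde f\|^2\le\tfrac43\big(2+\log(1/\bar\mu_{\min})\big)D_{(\bar P^m)^*}(f).
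\]
Part (a), applied to $\bar P^m$ with a single block, completes the proof.
\end{proof}

\subsection{Proofs of the results on NRJ}\label{sec_pf_NRJ}

For a possible proposal $z\to z'$, let $\alpha_0:=1\wedge\varrho(z,z')$. Let $a(z,z',x)$ be the acceptance probability given $x$, including the factor $1-\theta$. Let $\bar a(z,z')$ be its mean under $\pi(\cdot\mid k)$. The projection of $J_\theta$ is denoted by $\bar J$.

\begin{Lemma}\label{lem_noise}
Under Assumption~\ref{ass_noise},
\[
 (1-\theta)(1-2\sigma)\,\alpha_0\le\bar a\le(1-\theta)\,\alpha_0,\qquad\Var(a\mid z,z')\le16\sigma^2\,\bar a .
\]
If $\theta>0$, then $\rho^2\le16(1-\tau)\sigma^2/\theta$. If $\sigma=0$, then $\rho=0$.
\end{Lemma}

\begin{proof}
If $\varrho=0$ then $a=0$, so suppose that $\varrho>0$ and put $\alpha:=1\wedge\varrho\varepsilon$. Jensen's inequality gives $\E\alpha\le\alpha_0$. Also $\alpha\ge\alpha_0(1\wedge\varepsilon)\ge\alpha_0(1-2|\sqrt\varepsilon-1|)$. These facts prove the bounds on $\bar a$, and in particular $\bar a\ge\alpha_0/4$.

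Treating $\varrho\le1$ and $\varrho>1$ separately, we find $|\sqrt\alpha-\sqrt{\alpha_0}|\le\sqrt{\alpha_0}\,|\sqrt\varepsilon-1|$. Since $\sqrt\alpha+\sqrt{\alpha_0}\le2$,
\[
 \Var(a\mid z,z')\le\E(\alpha-\alpha_0)^2\le4\alpha_0\sigma^2\le16\sigma^2\bar a .
\]
For $g\in L^2(\bar\mu)$, let $\Delta(z,z'):=g(z')-g(z^\flat)$. Then $\Pi^\perp J_\theta g=\sum_{z'}q(z,z')(a-\bar a)\Delta$. By Cauchy--Schwarz,
\[
 \|\Pi^\perp J_\theta g\|^2\le16\sigma^2\sum_{z,z'}\bar\mu(z)\,q(z,z')\,\bar a\,\Delta^2 .
\]
The kernel $\bar J$ rejects with probability at least $\theta$ from every state. By \eqref{eq_pairs}, $D_{\bar J}(g)$ is thus at least $\theta$ times the last sum. We conclude with \eqref{eq_mix}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_transfer}]
We use Lemma~\ref{lem_noise} with $\theta=\sigma$. Each acceptance under $\bar J$ has at least $1-3\sigma$ times its probability under $\Jid$, and rejection is at least as likely under $\bar J$. Hence $\bar J\ge(1-3\sigma)\Jid$ entrywise. Both kernels preserve $\bar\mu$, so
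\[
 L:=\frac{I+\bar J}2=(1-3\sigma)\,\frac{I+\Jid}2+3\sigma J'
\]
for some Markov kernel $J'$ that preserves $\bar\mu$. We apply Proposition~\ref{prop_w}(b) to this mixture, with a single block and $m=t_0$. Since $3\sigma/(1-3\sigma)\le12\sigma$, we get $\ct(L)\le8t_0+192\sigma t_0^2$.

Next, $\bar P=(2\tau-1)I+2(1-\tau)L$, so Lemma~\ref{lem_time} gives $\ct(\bar P)\le8\,\ct(L)/(1-\tau)$. Lemma~\ref{lem_noise} gives $\rho^2\le16(1-\tau)\sigma$. We may suppose that $\cw<\infty$. Theorem~\ref{thm_main} then yields
\[
 \ct(P)\le\cw+(2+2\rho^2\cw)\,\ct(\bar P)\lesssim\frac{t_0+\sigma t_0^2}{1-\tau}+(1+\sigma t_0+\sigma^2t_0^2)\,\cw .
\]
As $2\sigma t_0\le1+\sigma^2t_0^2$, the first bound follows from Lemma~\ref{lem_time}. In the two particular cases, Proposition~\ref{prop_w} gives $\cw\le8/\gamma$ and $\cw\le24m$ respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_nested}]
For $g\in L^2(\bar\mu)$, let $\Delta(k,\nu):=g(k+\nu,\nu)-g(k,-\nu)$, with $\Delta:=0$ if model $k+\nu$ does not exist. Then
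\[
 \Pi^\perp J_\theta g=(a-\bar a)\Delta,\qquad D_{\bar J}(g)=\E[\bar a(1-\bar a)\Delta^2].
\]
By \eqref{eq_mix}, $\rho^2\le(1-\tau)\beta$. By Proposition~\ref{prop_w}(b), \eqref{eq_local} holds with $A=1/(\tau\gamma)$. So Theorem~\ref{thm_two} applies with the stated $\kappa$. The finite chain $\bar P$ is irreducible because all $c_k>0$, and it is aperiodic because $\tau>0$. Hence $\ct(\bar P)$ and $\ct(P)$ are finite, and all asymptotic variances exist. It remains to analyse $\bar P$.

(a) Let $h$ solve $(I-\bar J)h=f$. Set $c_0=c_{\Km}=0$ and $F_0=0$, and define
\[
 u_k:=\tfrac12\{h(k,1)+h(k,-1)\},\qquad d_k:=h(k,1)-h(k,-1),\qquad b_k:=h(k+1,1)-h(k,-1),
\]
with $b_0=b_{\Km}=0$. After multiplication by $\pi(k)$, the equations at $(k,1)$ and $(k,-1)$ read
\[
 \pi(k)d_k-c_kb_k=\pi(k)f(k),\qquad-\pi(k)d_k+c_{k-1}b_{k-1}=\pi(k)f(k).
\]
Adding them and summing over $k$ gives $c_kb_k=-2F_k$, and then $\pi(k)d_k=-(F_k+F_{k-1})$. Also $u_{k+1}-u_k=b_k-(d_k+d_{k+1})/2$. Summation by parts yields
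\[
 \ip fh=-\sum_{k<\Km}F_k(u_{k+1}-u_k)=\sum_{k<\Km}\frac{2F_k^2}{c_k}-\sum_{k\le\Km}\frac{(F_k+F_{k-1})^2}{2\pi(k)}.
\]
Since $(F_k+F_{k-1})^2=2F_k^2+2F_{k-1}^2-\pi(k)^2f(k)^2$, this becomes
\begin{equation}\label{eq_form}
 \ip fh=\sum_kr_kF_k^2+\tfrac12\|f\|^2 .
\end{equation}
Finally, $I-\bar P=(1-\tau)(I-\bar J)$, so $\var(f,\bar P)=2\ip fh/(1-\tau)-\|f\|^2=\bar v(f)$. Theorem~\ref{thm_two} proves (a).

(b) The formula for $\bar v$ shows that $\ct(\bar P)\ge4B+1$. By Theorem~\ref{thm_two}, it suffices to prove that $\ct(\bar P)\le44B+22/\theta$. We work on the complexification of $L^2_0(\bar\mu)$, where $\bar P$ has spectral radius less than one. Parseval's identity applied to \eqref{eq_h} gives
\[
 \ct(\bar P)\le2\sup_{|\lambda|=1}\|(\lambda-\bar P)^{-1}\|_0 .
\]
So take $|\lambda|=1$ and a centred $h$ with $\|h\|=1$, and put $\psi:=\|(\lambda-\bar P)h\|$. We must show that $1/\psi\le22B+11/\theta$, and we may suppose that $\psi\le\theta/8$.

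Write $h=h_++h_-$ for the parts that are even and odd in $\nu$. The chain $\bar P$ holds with probability $1/2$ and flips with probability at least $\theta/2$. By \eqref{eq_pairs},
\begin{equation}\label{eq_odd}
 \theta\|y_-\|^2\le D_{\bar P}(y)\qquad\text{for every function }y.
\end{equation}
Since $\|\bar Ph\|\ge1-\psi$, we have $D_{\bar P}(h)\le2\psi$. Hence $\|h_-\|^2\le1/4$, $\|h_+\|^2\ge3/4$ and $\ip h{\Phi h}\ge1/2$.

The two expressions for $c_k$ show that $\bar P^*=\Phi\bar P\Phi$, so $\ip{\bar Ph}{\Phi h}$ is real. Taking the imaginary part of $\ip{(\lambda-\bar P)h}{\Phi h}$ gives $|\operatorname{Im}\lambda|\le2\psi\le1/8$. Laziness gives $\operatorname{Re}\ip{\bar Ph}h\ge0$, and thus $\operatorname{Re}\lambda\ge-\psi$. These two facts force $\operatorname{Re}\lambda>0$ and $|\lambda-1|\le\sqrt2\,|\operatorname{Im}\lambda|\le3\psi$. Therefore $\|(I-\bar P)h\|\le4\psi$.

Let $y:=(I-\bar P)^{-1}h_+$. The compression of $(I-\bar P)^{-1}$ to centred even functions is self-adjoint, because $\bar P^*=\Phi\bar P\Phi$. Its quadratic form is twice \eqref{eq_form}, so its norm is at most $2B+1$. Hence $\|y_+\|\le2B+1$. By \eqref{eq_odd},
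\[
 \theta\|y_-\|^2\le\|y\|^2-\|y-h_+\|^2\le2\operatorname{Re}\ip y{h_+}\le2(2B+1).
\]
It follows that $\|y_-\|\le2B+1+1/(2\theta)$, and then $\|y\|\le4B+2/\theta$ because $\theta\le1/2$. Since $(I-\bar P^*)\Phi y=h_+$,
\[
 \tfrac34\le\ip h{h_+}=\ip{(I-\bar P)h}{\Phi y}\le4\psi\,(4B+2/\theta).
\]
This gives the required bound on $1/\psi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_logconcave}]
(a) Let $m_k:=\pi(k)\wedge\pi(k+1)$. Lemma~\ref{lem_noise} gives $\beta\le16\sigma^2/\theta$ and $c_k\ge(1-\theta)(1-2\sigma)m_k\ge m_k/4$. As $\sigma\le\theta$, we get $1/c_k-1/m_k\le12\theta/m_k$, and so
\[
 r_k\le\Big|\frac1{\pi(k)}-\frac1{\pi(k+1)}\Big|+\frac{24\theta}{m_k}.
\]
Let $k^*$ be a mode and $T_j:=\sum_{i\ge j}\pi(i)$. We use the dual form of the discrete Hardy inequality (Miclo, 1999). For any non-negative weights $r_k$ and any $f$, it states that
\[
 \sum_{k\ge k^*}r_k\Big(\sum_{j>k}\pi(j)f(j)\Big)^2\le4\max_{m\ge k^*}\Big\{T_{m+1}\sum_{k=k^*}^mr_k\Big\}\sum_{j>k^*}\pi(j)f(j)^2,
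\]
where $k$ and $m$ are less than $\Km$. For centred $f$, the inner sum on the left is $-F_k$.

By log-concavity, $T_j/\pi(j)$ is non-increasing. For $j\ge k^*$ we therefore have $T_j\le\ell\pi(j)$ and $T_{j+1}\le(1-1/\ell)T_j$. To the right of the mode, $m_k=\pi(k+1)$ and the first term in the bound on $r_k$ telescopes. Hence
\[
 T_{m+1}\sum_{k=k^*}^mr_k\le\frac{T_{m+1}}{\pi(m+1)}+24\theta\ell\sum_{j=k^*+1}^{m+1}\frac{T_{m+1}}{T_j}\le\ell+24\theta\ell^2 .
\]
The mirror argument applies to the left of the mode, so $B\le4\ell+96\theta\ell^2$. Because $\theta\ge1/(2\ell)$, we have $B+1/\theta\lesssim\theta\ell^2$. Theorem~\ref{thm_nested}(b) now gives
\[
 \ct(P)\lesssim\frac1\gamma+\Big(1+\frac{\sigma^2}{\theta\gamma}\Big)\theta\ell^2\lesssim\Lambda .
\]

(b) We check that extra flips cannot decrease the asymptotic variance, by the argument of Andrieu and Livingstone (2021). Write $P_\theta$ for the kernel. The hypotheses give $P_\theta^*=\Phi P_\theta\Phi$. For every $\theta\in[0,1/2]$, all $c_k$ are positive, so $\ct(P_\theta)<\infty$ by the proof of Theorem~\ref{thm_nested}. Thus $G_\theta:=(I-P_\theta)^{-1}$ is bounded on $L^2_0(\mu)$ and differentiable in $\theta$. Let $f$ be centred with $\Phi f=f$, and put $h=G_\theta f$. Then $G_\theta^*f=\Phi h$, and
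\[
 \frac d{d\theta}\ip f{G_\theta f}=(1-\tau)\ip{\Phi h}{(\Phi-J_0)h}=(1-\tau)\big(\|h\|^2-\ip{\Phi h}{J_0h}\big)\ge0 .
\]
So $\var(f,P_0)\le\var(f,P_\theta)\le\ct(P_\theta)\|f\|^2$, and we take $\theta$ as in (a).

For the last claim, let $v:=\Var_\pi(K)$. Adding an independent uniform variable on $[0,1]$ to $K$ gives a density bounded by $1/\ell$. Such a density has variance at least $\ell^2/12$, so $v\ge(\ell^2-1)/12$. Under $P'$, the lag-one autocorrelation of $K$ is at least $1-1/(2v)$. We apply Jensen's inequality to $\lambda\mapsto(1+\lambda)/(1-\lambda)$ under the normalised spectral measure of the centred indicator. This gives $\var(K,P')/v\ge4v-1\ge(\ell^2-4)/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_sharp}]
Let $K$ be uniform on $\{1,\dots,\ell\}$, with variance $v=(\ell^2-1)/12$. Given $k$, let $x\sim\mathcal N(\sigma k,1)$. A switch keeps $x$ and uses the usual Metropolis ratio. A parameter update redraws $x$ from its conditional law with probability $\gamma$, and keeps it otherwise. Assumption~\ref{ass_gap} holds. The noise is
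\[
 \varepsilon=\exp\{\nu\sigma(x-\sigma k)-\sigma^2/2\},
\]
with $\E\varepsilon=1$ and $\E(\sqrt\varepsilon-1)^2=2(1-e^{-\sigma^2/8})\le\sigma^2$. So Assumption~\ref{ass_noise} holds, and $\ct(P)<\infty$ as before. We prove three lower bounds.

First, $K$ moves by at most one per step, so its autocovariance at lag $j$ is at least $v-j^2/2$. Taking $n=\lfloor\sqrt v\rfloor$ in \eqref{eq_def_t} gives $\ct(P)\ge(n+1)/2\gtrsim\ell$.

Second, let $f$ be $x$ minus its mean, so that $\|f\|^2=1+\sigma^2v$. Both $J_\theta$ and $J_\theta^*$ fix $f$, and $R$ is self-adjoint. Hence $Pf=P^*f$ and $\ip f{(I-P)f}=\tau\gamma$. Let $h=(I-P)^{-1}f$, and let $U:=I-(P+P^*)/2$, which is positive semi-definite. By Cauchy--Schwarz,
\[
 \|f\|^4=\ip h{Uf}^2\le\ip h{Uh}\,\ip f{Uf}=\ip fh\,\tau\gamma .
\]
Therefore
\begin{equation}\label{eq_lower}
 \ct(P)\ge\frac{\var(f,P)}{\|f\|^2}\ge\frac{2\|f\|^2}{\tau\gamma}-1\gtrsim\frac{1+\sigma^2\ell^2}{\tau\gamma}.
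\end{equation}

Third, we show that $\ct(P)\gtrsim\sigma\ell^2$. If $\tau\gamma\le\sigma$, this follows from \eqref{eq_lower}. Suppose that $\tau\gamma>\sigma$. The mean rejection probability $1-\bar a$ is at least the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(\sigma,1)$, which is at least $\sigma/3$. Lemma~\ref{lem_noise} gives $\beta\le48\sigma$, so $\kappa^2\le48$ in Theorem~\ref{thm_nested}. Moreover, $r_k=2\ell\,(1/\bar a(k,1)-1)\ge2\ell\sigma/3$. For $f=K-\E K$, summation by parts gives $\sum_kF_k=-v$, so $\sum_kF_k^2\ge v^2/\ell$. Theorem~\ref{thm_nested}(a) yields $\ct(P)\ge\var(K,P)/v\gtrsim\sigma v\gtrsim\sigma\ell^2$.

Together with Lemma~\ref{lem_time}, the three bounds give $\trel(P)\gtrsim\Lambda$.

For the statement about \eqref{eq_transfer}, modify $q$ so that, with probability $1/(2\ell)$, it proposes $z^\flat$ with the same parameter and $\varrho=\varepsilon=1$. Corollary~\ref{cor_logconcave}(a), applied to models without parameters, shows that the resulting ideal sampler has $t_0\lesssim\ell$. The first bound above shows that $t_0\gtrsim\ell$. The sampler of Theorem~\ref{thm_transfer} is then the one just studied, with total flip rate $1-(1-\sigma)(1-1/(2\ell))\le1/2$. Its relaxation time is therefore at least a universal constant times the right-hand side of \eqref{eq_transfer}.
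\end{proof}

\end{document}
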